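\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,stmaryrd,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Can}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\bracket}[1]{\llbracket #1\rrbracket}

\title[A measurability dichotomy]{A Measurability Dichotomy for First-Order Temporal Logics with Binary Time Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
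Ikeda, Yamagata and Kihara proved that, for a measurable stochastic process on a complete probability space, the truth value of every Metric Temporal Logic (MTL) formula is jointly measurable in the sample and in time.
We determine how far this theorem extends to first-order logic over the time line with finitely many measurable, possibly random, binary relations between times.
To each relation we attach a closed subset of $[0,\infty]^2$, its singular set.
All formulas are jointly measurable outside a null set, for all measurable processes, if and only if almost surely every horizontal and every vertical line meets the singular sets in a countable set.
No null set is needed when these intersections are always finite.
This case contains the theorem for MTL, and it also covers random clocks and accumulated nonnegative rewards.
When a deterministic Borel relation violates the criterion, the measurability of all satisfaction events is equivalent to the Lebesgue measurability of all projective sets.
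For a Borel set $M$, the constraint $t-s\in M$ meets the criterion exactly when the boundary of $M$ is countable and bounded.
\end{abstract}

\maketitle

\section{Introduction}

Requirements on a random system in continuous time usually compare two instants.
In \emph{Metric Temporal Logic (MTL)} the comparison is $t-s\in I$ for an interval $I$.
Other specification languages bound the time spent in a region between $s$ and $t$ \cite{ZHR}, compare the values of a signal at $s$ and $t$ \cite{BDSV}, or keep several instants in memory at once \cite{AH}.
In each case, one can speak of the probability of a requirement only if the samples that satisfy it form a measurable set.

This is not automatic, because a quantifier over time is an uncountable union.
Ikeda, Yamagata and Kihara \cite{IYK} settled the question for MTL.
For a measurable process $X$ on a complete probability space $(\Omega,\F,\Prob)$, they showed that $\{(\omega,t);X(\omega),t\models\phi\}$ belongs to $\F\otimes\B([0,\infty))$ for every MTL-formula $\phi$.
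Their proof rewrites the until operator in terms of reaching times, and so depends on the particular form of that operator.

In this paper we allow arbitrary first-order quantification over time, together with any finite list of measurable binary relations between times.
The relations may depend on the sample.
We find the exact condition on them under which measurability survives.
View a relation as a matrix whose rows and columns are indexed by time.
Call a point of $[0,\infty]^2$ \emph{singular} if the matrix has infinitely many distinct rows in every neighborhood of that point.
Call the relation \emph{countably singular} if each horizontal or vertical line contains only countably many singular points.

Our main result, Theorem~\ref{thm:main}, concerns a complete probability space.
It states that all formulas are jointly measurable outside a null set, for all measurable processes, if and only if the relations are almost surely countably singular.
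The null set can be dropped if each line always contains finitely many singular points, or if the relations are countably singular and deterministic.
The theorem of \cite{IYK} is a special case.

When the condition fails, there is a finite-valued measurable process for which, with positive probability, the set of times satisfying some formula is not Borel.
For a deterministic relation, every projective subset of the Cantor space then occurs as a satisfaction event.
Hence ZFC, if consistent, cannot prove that all such events have a probability.

The condition is easy to test on common constraints.
It holds for $A_s\leq B_t$ with nondecreasing processes $A$ and $B$, and for ``the signal does not fall below its value at $s$ during $[s,t]$''.
It fails for $t-s\in\mathbb{Z}$, and for $W_s\leq W_t$ with a Brownian motion $W$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} gives the definitions.
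Section~\ref{sec:meas} proves that the condition is sufficient.
Section~\ref{sec:counter} builds a counterexample from any violation of it and concludes with the main theorem.
Section~\ref{sec:examples} checks the condition for the constraints just mentioned.

\section{Related Works}\label{sec:related}

The closest result is the measurability theorem of \cite[Section~4]{IYK}.
We keep its setting and its plan of carrying joint measurability through an induction on formulas.
Measurability has also been established for temporal formulas in discrete time \cite{LJMP}, for properties of stochastic timed automata \cite{BBB}, and, under additional assumptions, for the robustness values of until-free formulas \cite{Ren}.

Hunter, Ouaknine and Worrell \cite{HOW} and Hunter \cite{Hun} showed that MTL with past operators and a dense group of time constants is as expressive as first-order logic with the corresponding shifts.
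For constraints $t-s\in I$ alone, one could therefore approach first-order formulas by adapting \cite{IYK} to past operators.
Those translations concern fixed shifts.
They do not cover general or random relations, and they give no necessary condition.

Several of our tools have models elsewhere.
Simon \cite{Sim} proved quantifier elimination for colored linear orders with monotone relations.
Bonnet et al.\ \cite{BGO} proved that a submatrix-closed class of finite $0,1$-matrices has bounded twin-width exactly when it has bounded \emph{grid rank}, and exactly when it does not encode all graphs in first-order logic with added colors.
The idea of counting distinct rows on products of intervals comes from their work.
Our condition is strictly weaker than bounded grid rank (Section~\ref{sec:examples}).
Lemma~\ref{lem:local} uses the doubling of radii familiar from Gaifman's locality theorem \cite{Gai}.

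Coding with added unary predicates goes back to Baldwin and Shelah \cite{BS}.
Hieronymi and Tychonievich \cite{HT} and Hieronymi and Walsberg \cite{HW} used a definable enumeration of a dense set to define complicated sets in expansions of the real line.
We use that device in Section~\ref{sec:counter}, where the main task is to extract such an enumeration from an arbitrary relation that is not countably singular.

\section{Preliminaries}\label{sec:prelim}

We write $T=[0,\infty)$, $\Tb=[0,\infty]$ and $\Can=\{0,1\}^\N$.
The space $\Tb$ is compact, and we fix a countable base $\mathcal V$ of relatively open intervals for it.
``Countable'' includes finite.

\subsection{Measurability and selection}

For a $\sigma$-algebra $\G$, let $\G'$ be the $\sigma$-algebra generated by the sets
\[
\bigcup_{\alpha\in\N^\N}\bigcap_{n}G_{\alpha|n},\qquad G_{\alpha|n}\in\G,
\]
that is, by the results of the Suslin operation on $\G$.
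Put $\F^{(0)}=\F$ and $\F^{(d+1)}=(\F^{(d)})'$.
We use the following classical results.

\begin{fact}[{see \cite[Sections 14, 15, 18, 25 and 29]{Kec}}]\label{fact:dst}
Let $Z$ and $Y$ be standard Borel spaces, and let $D\subset Z\times Y$ be Borel.
\begin{enumerate}[(i)]
\item If $(\Omega,\F,\Prob)$ is a complete probability space, then $\F'=\F$.
\item Analytic sets are obtained from Borel sets by the Suslin operation and are universally measurable. Some Borel subset of $\Can^2$ has a non-Borel projection.
\item (Jankov--von Neumann) On the projection of $D$ to $Z$ there is a map $s$ with $(z,s(z))\in D$ that is measurable for the $\sigma$-algebra generated by the analytic sets.
\item (Lusin--Novikov) If all sections $D_z$ are countable and nonempty, then $D$ is the union of the graphs of countably many Borel maps $Z\to Y$.
\item (Mazurkiewicz--Sierpi\'nski) The set $\{z;D_z\text{ is uncountable}\}$ is analytic.
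\item (Lusin--Souslin) An injective Borel map $Z\to Y$ sends Borel sets to Borel sets.
\end{enumerate}
\end{fact}

The next lemma is a standard consequence.

\begin{lem}\label{lem:select}
Let $(\Omega,\G)$ be a measurable space, $Y$ a Polish space and $D\in\G\otimes\B(Y)$.
The projection of $D$ to $\Omega$ belongs to $\G'$, and on it there is a $\G'$-measurable map $s$ with $(\omega,s(\omega))\in D$.
\end{lem}

\begin{proof}
The set $D$ lies in the $\sigma$-algebra generated by countably many measurable rectangles $G_k\times B_k$.
Let $h:\Omega\to\Can$ list the indicators of the $G_k$.
Then $D=\{(\omega,y);(h(\omega),y)\in D_0\}$ for a Borel set $D_0$.
By Fact~\ref{fact:dst}(ii), the preimage under $h$ of an analytic set belongs to $\G'$.
This applies to the projection of $D_0$.
To obtain $s$, compose $h$ with the map given by Fact~\ref{fact:dst}(iii) for $D_0$.
\end{proof}

\subsection{First-order temporal formulas and their semantics}

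Let $(\Omega,\F)$ be a measurable space.
A process $X$ with values in a Polish space $E$ is \emph{measurable} if $(\omega,t)\mapsto X_t(\omega)$ is $\F\otimes\B(T)$-measurable.
Each atomic proposition $\mathsf a$ is assigned a Borel set $B_{\mathsf a}\subset E$.
A \emph{random relation} is a set $R\in\F\otimes\B(T^2)$, and $R_\omega\subset T^2$ denotes its section at $\omega$.
It is \emph{deterministic} if $R_\omega$ does not depend on $\omega$.

\begin{defi}[Syntax and semantics]
Let $R^1,\dots,R^m$ be random relations.
The formulas of $\FO(R^1,\dots,R^m)$ are given by
\[
\phi::=\mathsf a(x)\mid x<y\mid x=y\mid R^i(x,y)\mid\lnot\phi\mid\phi\wedge\phi\mid\exists x\,\phi .
\]
Variables range over $T$.
At a sample $\omega$, the formula $\mathsf a(x)$ means $X_x(\omega)\in B_{\mathsf a}$, and $R^i(x,y)$ means $(x,y)\in R^i_\omega$.
Given distinct variables $x_1,\dots,x_n$ that include the free variables of $\phi$, put
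\[
\bracket{\phi}:=\{(\omega,\bar t)\in\Omega\times T^n;\ \phi(\bar t)\text{ holds at }\omega\}.
\]
Its sections are the \emph{time set} $\bracket{\phi}_\omega\subset T^n$ and the \emph{event} $\bracket{\phi}(\bar t)\subset\Omega$.
\end{defi}

\begin{rem}\label{rem:mtl}
MTL is a fragment of this logic over the relations $t-s\in I$.
Indeed, in the semantics of \cite{IYK}, $\phi_1\,\mathcal U_I\,\phi_2$ holds at $x$ exactly when
\[
\exists y\,\bigl[y-x\in I\wedge\phi_2(y)\wedge\forall z\,(x\leq z<y\to\phi_1(z))\bigr].
\]
\end{rem}

\subsection{The singular set of a relation}

For a relation $R\subset A\times B$, the \emph{row} of $a$ is $\{b;(a,b)\in R\}$, and \emph{columns} are defined symmetrically.
The transpose of $R$ is $R^\top$.
We say that $R$ has \emph{finite rank on} $U\times V$ if $R\cap(U\times V)$ has finitely many distinct rows.
Equivalently, $R\cap(U\times V)$ is a finite union of products $A'\times B'$.
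Equivalently again, it has finitely many distinct columns.
Finite rank on $U\times V$ is preserved by Boolean operations on relations and by shrinking $U$ or $V$.
Finite rank on $U_1\times V$ and on $U_2\times V$ gives finite rank on $(U_1\cup U_2)\times V$.

\begin{defi}[Singular set]
Let $R\subset T^2$.
The \emph{singular set} $S(R)$ consists of the points of $\Tb^2$ that have no neighborhood $U\times V$ on which $R$ has finite rank.
It is closed.
The relation $R$ is \emph{countably singular} if all rows and columns of $S(R)$ are countable, and \emph{finitely singular} if they are all finite.
\end{defi}

We also need a one-sided version.
For $a\in\Tb$, let $S_a^-$ be the set of $b\in\Tb$ such that $R$ has infinite rank on $(c,a)\times V$ for every $c\in[0,a)$ and every neighborhood $V$ of $b$.
Define $S_a^+$ in the same way with the intervals $(a,c)$, $c>a$.
By convention, $S_0^-=S_\infty^+=\emptyset$.
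These sets are closed.
Since the single row of $a$ does not affect finiteness of the rank,
\begin{equation}\label{eq:sides}
\{b;(a,b)\in S(R)\}=S_a^-\cup S_a^+ .
\end{equation}

\section{Proof of Measurability}\label{sec:meas}

The only difficult step is to pass from $\phi(\bar x,y)$ to $\exists y\,\phi$.
We show that it suffices to try countably many values of $y$, each depending measurably on $(\omega,\bar x)$.
Some of these values are reached from $\bar x$ through the singular sets.
The others depend on $\omega$ alone.

By a \emph{graph} we mean a reflexive symmetric relation $\Gamma$ on $\Tb$.
Its $k$-fold composition $\Gamma^k$ is a graph containing $\Gamma$.
For $R\subset T^2$, let $\Gamma(R)$ be the smallest graph containing $S(R)$.

\begin{defi}[Locality]
A set $D\subset T^n$ is \emph{$\Gamma$-local} if the following holds.
Let $\bar a\in\Tb^n$, and let $\{1,\dots,n\}=J\sqcup J'$ with $(a_i,a_j)\notin\Gamma$ for all $i\in J$ and $j\in J'$.
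Then $D$, viewed as a relation between $T^J$ and $T^{J'}$, has finite rank on some neighborhood $\prod_iU_i$ of $\bar a$.
\end{defi}

\begin{lem}\label{lem:local}
Fix $\omega$ and put $\Gamma=\bigcup_i\Gamma(R^i_\omega)$, or let $\Gamma$ be the diagonal if $m=0$.
If $\phi$ has quantifier depth at most $d$, then $\bracket{\phi}_\omega$ is $\Gamma^{2^d}$-local.
\end{lem}

\begin{proof}
We use induction on $\phi$, noting that locality persists when the graph is enlarged.

An atomic formula whose variables lie on one side of the partition defines a single product.
Otherwise its two variables sit at points $a_i,a_j$ that are not adjacent in $\Gamma$.
Then $a_i\neq a_j$, so $<$ and $=$ are constant nearby.
Also neither $(a_i,a_j)$ nor $(a_j,a_i)$ is singular for any of the relations, so these have finite rank nearby.
Negation and conjunction are handled by intersecting neighborhoods.

Now let $D\subset T^n\times T$ be $\Delta$-local for a graph $\Delta$.
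We show that its projection $\pi(D)\subset T^n$ is $\Delta^2$-local.
Take $\bar a$ and $J\sqcup J'$ with no edge of $\Delta^2$ between the two sides.

A point $b\in\Tb$ cannot be $\Delta$-adjacent to points on both sides.
So we can add the last coordinate to $J$ or to $J'$ in such a way that $(\bar a,b)$ has no edge of $\Delta$ across the new partition.
Hence there is an open box $U_b\times V_b$ around $(\bar a,b)$ such that $D_b:=D\cap(U_b\times V_b)$ is a finite union of products for the new partition.
Projecting out the last coordinate changes only one factor of each product.
Thus $\pi(D_b)$ is a finite union of products for $J\sqcup J'$.

By compactness, finitely many sets $V_{b_1},\dots,V_{b_r}$ cover $\Tb$.
With $U=\bigcap_lU_{b_l}$ we have
\[
\pi(D)\cap U=\bigcup_{l\leq r}\pi(D_{b_l})\cap U,
\]
which is a finite union of products.
\end{proof}

Next we list the neighbors of a point measurably.
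A family of graphs $(\Gamma_\omega)_{\omega\in\Omega}$ is \emph{$\G$-enumerated} if there are $\G\otimes\B(\Tb)$-measurable maps $\gamma_j:\Omega\times\Tb\to\Tb$, $j\in\N$, such that the row of $a$ in $\Gamma_\omega$ is $\{\gamma_j(\omega,a);j\in\N\}$ for all $\omega$ and $a$.
This property passes to finite unions.
It also passes to powers, by forming the maps $\gamma_i(\omega,\gamma_j(\omega,a))$.

\begin{lem}\label{lem:enum}
Let $R$ be a random relation.
\begin{enumerate}[(i)]
\item Suppose that every $R_\omega$ is finitely singular, or that $R$ is deterministic and countably singular. Then $(\Gamma(R_\omega))_\omega$ is $\F'$-enumerated.
\item Suppose that $(\Omega,\F,\Prob)$ is complete and $R_\omega$ is almost surely countably singular. Then $(\Gamma(R_\omega))_\omega$ is $\F$-enumerated after restriction to a set of probability one.
\end{enumerate}
\end{lem}

\begin{proof}
For $U,V\in\mathcal V$, the statement that $R_\omega$ has at least $N$ distinct rows on $U\times V$ is witnessed by a finite tuple of times.
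By Lemma~\ref{lem:select} it defines a set in $\F'$.
Put $Z=\{0,1\}^{\mathcal V\times\mathcal V}$, and let $h(\omega)(U,V)=1$ exactly when $R_\omega$ has finite rank on $U\times V$.
Then $h:\Omega\to Z$ is $\F'$-measurable.

For $z\in Z$, let $\Gamma_z$ be the smallest graph containing
\[
\Tb^2\setminus\bigcup\{U\times V;\ z(U,V)=1\},
\]
and let $\Gamma_z(a)$ be its row at $a$.
Then $\Gamma(R_\omega)=\Gamma_{h(\omega)}$, and the set $L=\{(z,a,b);b\in\Gamma_z(a)\}$ is compact.

(i) For rational $q\geq0$, put $g_q(z,a)=\min(\Gamma_z(a)\cap[q,\infty])$, and put $g_q(z,a)=a$ if this intersection is empty.
For each $r\in[q,\infty]$, the set of $(z,a)$ such that $\Gamma_z(a)$ meets $[q,r]$ is the projection of a compact set.
Hence $g_q$ is Borel.
If $\Gamma_z(a)$ is finite, it is exactly the set of values $g_q(z,a)$.
So the maps $g_q(h(\omega),a)$ settle the finitely singular case.
In the deterministic case, apply Fact~\ref{fact:dst}(iv) to the single closed set $\Gamma(R_\omega)$.

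(ii) Here $\F'=\F$.
Let $Z_1$ be the set of $z$ such that $\Gamma_z(a)$ is countable for every $a$.
Its complement is the projection of a set that is analytic by Fact~\ref{fact:dst}(v).
Thus $Z_1$ is universally measurable.
Since $h(\omega)\in Z_1$ almost surely, there is a Borel set $Z_0\subset Z_1$ with $\Prob(h\in Z_0)=1$.
Fact~\ref{fact:dst}(iv), applied to $L$ over $Z_0\times\Tb$, gives Borel maps $g_j(z,a)$ that list $\Gamma_z(a)$.
Take $g_j(h(\omega),a)$ on $h^{-1}(Z_0)$.
\end{proof}

\begin{lem}\label{lem:witness}
Let $D\in\G\otimes\B(T^n\times T)$.
Suppose that $D_\omega$ is $\Gamma_\omega$-local for every $\omega$, where $(\Gamma_\omega)_\omega$ is $\G'$-enumerated.
Then
\[
\{(\omega,\bar x);\ \exists y\ (\omega,\bar x,y)\in D\}\in\G'\otimes\B(T^n).
\]
\end{lem}

\begin{proof}
Let $U$ be a product of $n$ members of $\mathcal V$, let $V\in\mathcal V$, and let $N\geq1$.
Consider the tuples $(\omega,(y_k)_{k\leq N},(\bar x_{kl})_{k<l\leq N})$ such that $y_k\in V\cap T$, $\bar x_{kl}\in U\cap T^n$, and
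\[
\text{exactly one of }(\omega,\bar x_{kl},y_k)\text{ and }(\omega,\bar x_{kl},y_l)\text{ lies in }D\qquad(k<l).
\]
They form a product-measurable set.
By Lemma~\ref{lem:select}, whenever there are $N$ points of $V\cap T$ whose columns in $D_\omega$ are pairwise distinct on $U$, we can choose such points $\G'$-measurably.
Set them equal to $0$ for the remaining $\omega$.
Let $\eta_0,\eta_1,\dots:\Omega\to T$ list all the functions so obtained as $U$, $V$ and $N$ vary.

Let the maps $\gamma_j$ enumerate $(\Gamma_\omega)_\omega$.
We claim that the set in the statement equals
\begin{equation}\label{eq:union}
\bigcup_l\{(\omega,\bar x);(\omega,\bar x,\eta_l(\omega))\in D\}\ \cup\
\bigcup_{i,j}\{(\omega,\bar x);(\omega,\bar x,\gamma_j(\omega,x_i))\in D\}.
\end{equation}
Here $D$ is regarded as a subset of $\Omega\times T^n\times\Tb$.
The union \eqref{eq:union} belongs to $\G'\otimes\B(T^n)$, and it is clearly contained in the projection.

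Conversely, let $(\omega,\bar x,y)\in D$.
If $y$ is adjacent to some $x_i$ in $\Gamma_\omega$, then $(\omega,\bar x)$ lies in the second part of \eqref{eq:union}.
Otherwise locality gives a basic box $U\times V$ around $(\bar x,y)$ on which the points of $V\cap T$ have only finitely many distinct columns, say exactly $N$.
The $N$ points chosen for $(U,V,N)$ then represent all these columns.
One of them, say $\eta_l(\omega)$, has the same column on $U$ as $y$.
Therefore $(\omega,\bar x,\eta_l(\omega))\in D$.
\end{proof}

\begin{thm}\label{thm:meas}
Let $X$ be a measurable process on a measurable space $(\Omega,\F)$.
Let $\phi(x_1,\dots,x_n)$ be a formula of $\FO(R^1,\dots,R^m)$ of quantifier depth $d$.
\begin{enumerate}[(i)]
\item Suppose that each $R^i$ is either finitely singular for every $\omega$, or deterministic and countably singular. Then
\[
\bracket{\phi}\in\F^{(d)}\otimes\B(T^n).
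\]
In particular, $\bracket{\phi}\in\F\otimes\B(T^n)$ on a complete probability space.
\item Suppose that $(\Omega,\F,\Prob)$ is complete and each $R^i$ is almost surely countably singular.
Then there is $\Omega_0\in\F$ of probability one, depending only on the relations, such that
\[
\bracket{\phi}\cap(\Omega_0\times T^n)\in\F\otimes\B(T^n).
\]
Moreover $\bracket{\phi}(\bar t)\in\F$ for every $\bar t\in T^n$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\Gamma_\omega$ be the graph of Lemma~\ref{lem:local}.
By Lemma~\ref{lem:enum}(i), this family and all its powers are $\F'$-enumerated.
We use induction on $\phi$.
Atomic formulas and Boolean connectives are immediate.
Suppose that $\psi$ has depth $e$ and $\bracket{\psi}\in\F^{(e)}\otimes\B(T^{n+1})$.
By Lemma~\ref{lem:local}, $\bracket{\psi}_\omega$ is $\Gamma_\omega^{2^e}$-local.
Lemma~\ref{lem:witness} with $\G=\F^{(e)}$ gives $\bracket{\exists y\,\psi}\in\F^{(e+1)}\otimes\B(T^n)$.
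The last assertion follows from Fact~\ref{fact:dst}(i).

(ii) Let $\Omega_0$ be the intersection of the sets given by Lemma~\ref{lem:enum}(ii), and run the same induction on the complete probability space $\Omega_0$.
Then $\bracket{\phi}(\bar t)\cap\Omega_0$ is a section of a measurable set.
The rest of $\bracket{\phi}(\bar t)$ is contained in a null set.
\end{proof}

\begin{rem}
The Suslin operation cannot be avoided in (i).
Identify $\N^\N$ with the irrationals in $T$.
Then $\bigcup_\alpha\bigcap_nG_{\alpha|n}$, with $G_{\alpha|n}\in\F$, is the projection of the product-measurable set $\{(\omega,\alpha);\omega\in\bigcap_nG_{\alpha|n}\}$.
So it is the event $\exists x\,\mathsf a(x)$ for the indicator process of that set.
Thus, for the relations in (i), we have $\bracket{\phi}\in\F\otimes\B(T^n)$ for all formulas and all measurable processes exactly when $\F'=\F$.
\end{rem}

\section{Relations That Are Not Countably Singular: Counterexample}\label{sec:counter}

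We now show that one uncountable row of the singular set destroys measurability.
Such a row lets us define an enumeration of a sequence that accumulates on a Cantor set.
Limits of consecutive pairs in the sequence then define a projection of the Cantor set onto itself.

Fix a homeomorphism $\lambda=(\lambda_1,\lambda_2):\Can\to\Can^2$.
Fix a sequence $(c_n)$ in $\Can$ such that every tail of $(c_{2n+1})_n$ is dense and $c_{2n}=\lambda_1(c_{2n+1})$.
The cluster points of the sequence $(c_{2n},c_{2n+1})_n$ are exactly the points $(\lambda_1(c),c)$, $c\in\Can$.

Let $\mathcal K$ be the space of continuous injections $\Can\to(0,\infty)$ with the uniform topology.
It is a $G_\delta$ subset of $C(\Can,\R)$, and hence Polish.

\begin{defi}[Code]
Let $R\subset T^2$, and let $\prec$ be one of $<$ and $>$.
A pair of times $u,u'$ \emph{separates} $y$ if exactly one of $(u,y)$ and $(u',y)$ lies in $R$.
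A \emph{$\prec$-code} in $R$ consists of $\kappa\in\mathcal K$ and times $u_n,u'_n,y_n\in T$, $n\in\N$, such that
\begin{enumerate}[(C1)]
\item $u_0\prec u_0'\prec u_1\prec u_1'\prec\cdots$;
\item $u_n,u'_n$ separates $y_n$, and separates no $y_k$ with $k<n$;
\item $|y_n-\kappa(c_n)|<2^{-n}$.
\end{enumerate}
\end{defi}

\begin{lem}\label{lem:code}
If $R$ is not countably singular, then $R$ or $R^\top$ contains a $\prec$-code for some $\prec$.
\end{lem}

\begin{proof}
After transposing if necessary, the row of some $a\in\Tb$ in $S(R)$ is uncountable.
By \eqref{eq:sides}, one of $S_a^-$ and $S_a^+$ is uncountable.
We treat $S_a^-$ and take $\prec$ to be $<$.
The other case is the same, with $>$ and intervals to the right of $a$.

The uncountable closed set $S_a^-$ contains the range of some $\kappa\in\mathcal K$.
Suppose that $u_k,u'_k<a$ and $y_k$ have been chosen for $k<n$.
Let $O=(u'_{n-1},a)$, or $O=(0,a)$ if $n=0$.
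Let $V=\{y\in T;|y-\kappa(c_n)|<2^{-n}\}$.

Since $\kappa(c_n)\in S_a^-$, infinitely many points of $O$ have pairwise distinct rows on $V$.
Two of them, $u_n<u_n'$, have rows that agree on the finite set $\{y_0,\dots,y_{n-1}\}$.
Choose $y_n\in V$ at which their rows differ.
\end{proof}

\begin{lem}\label{lem:chi}
For each choice of $\prec$ there is a formula $\chi(x,y)$ with the following property.
Given a $\prec$-code in $R$, let $\mathsf p,\mathsf p',\mathsf e,\mathsf q,\mathsf k$ hold exactly on the sets
\[
\{u_n\}_n,\quad\{u'_n\}_n,\quad\{u_{2n}\}_n,\quad\{y_n\}_n,\quad\kappa(\Can),
\]
respectively.
Then $\chi$ defines $\{(\kappa(\lambda_1(c)),\kappa(c));\ c\in\Can\}$.
\end{lem}

\begin{proof}
By (C1), $u'_n$ is the first point of $\mathsf p'$ after $u_n$ in the order $\prec$.
So there is a formula $\delta(u,y)$ which says that $\mathsf q(y)$ holds, that $u$ is some $u_n$, and that $u_n,u'_n$ separates $y$.
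Put
\[
\mu(u,y):=\delta(u,y)\wedge\lnot\exists v\,(u\prec v\wedge\delta(v,y)).
\]
By (C2), the last pair that separates $y_n$ is $u_n,u_n'$.
Hence the $y_n$ are distinct, and $\mu$ defines $\{(u_n,y_n);n\in\N\}$.

The point $u_{2n+1}$ is the first point of $\mathsf p$ after $u_{2n}$.
Using $\mathsf e$ and $\mu$, we therefore obtain a formula $\nu(v,w)$ that defines $\{(y_{2n},y_{2n+1});n\in\N\}$.
Let $\chi(x,y)$ be
\begin{multline*}
\mathsf k(x)\wedge\mathsf k(y)\wedge\forall x',x'',y',y''\,\bigl[x'<x<x''\wedge y'<y<y''\\
\to\exists v,w\,(\nu(v,w)\wedge v\neq x\wedge x'<v<x''\wedge y'<w<y'')\bigr].
\end{multline*}
Since $\kappa(\Can)\subset(0,\infty)$ and at most one $y_{2n}$ equals $x$, this says that $(x,y)\in\kappa(\Can)^2$ is a cluster point of $(y_{2n},y_{2n+1})_n$.
By (C3), that sequence has the same cluster points as $(\kappa(c_{2n}),\kappa(c_{2n+1}))_n$.
The choice of $(c_n)$ gives the claim.
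\end{proof}

\begin{thm}\label{thm:wild}
Let $(\Omega,\F,\Prob)$ be complete.
Suppose that at least one of the random relations $R^1,\dots,R^m$ fails to be almost surely countably singular.
Then there is $\Omega_1\in\F$ of positive probability, equal to $\Omega$ if the relations are deterministic, with the following properties.
\begin{enumerate}[(i)]
\item For every random variable $\xi:\Omega\to\Can$ and every projective set $A\subset\Can$, there are a finite-valued measurable process and a sentence of $\FO(R^1,\dots,R^m)$ whose event is $\Omega_1\cap\xi^{-1}(A)$.
\item There are a finite-valued measurable process and a formula $\phi(x)$ such that $\bracket{\phi}_\omega$ is non-Borel for every $\omega\in\Omega_1$.
\end{enumerate}
\end{thm}

\begin{proof}
There are $4m$ ways to choose $R$ among the $R^i$ and their transposes, together with an order $\prec$.
For each choice, (C1)--(C3) define a set in $\F\otimes\B(\mathcal K\times(T^3)^\N)$.
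By Lemma~\ref{lem:select} and completeness, the set of $\omega$ for which $R_\omega$ contains a $\prec$-code belongs to $\F$.
By Lemma~\ref{lem:code}, these $4m$ sets are not all null.
Let $\Omega_1$ be one of positive probability.
It equals $\Omega$ in the deterministic case.
Using Lemma~\ref{lem:select} again, choose a code measurably for $\omega\in\Omega_1$, and write $\kappa_\omega$ for its first component.

(i) Write
\[
A=\{w;\ Q_1z_1\cdots Q_lz_l\ \ (w,z_1,\dots,z_l)\in G\},
\]
where $l\geq1$, each $Q_j$ is $\exists$ or $\forall$ over $\Can$, and $G\subset\Can^{l+1}$ is Borel.
Define homeomorphisms $\Can^j\to\Can$ by
\[
\langle z_1\rangle=z_1,\qquad\langle z_1,\dots,z_{j+1}\rangle=\lambda^{-1}(\langle z_1,\dots,z_j\rangle,z_{j+1}).
\]
For $\omega\in\Omega_1$, interpret $\mathsf p,\mathsf p',\mathsf e,\mathsf q,\mathsf k$ as in Lemma~\ref{lem:chi}.
Let a sixth proposition $\mathsf g$ hold on
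\[
\{\kappa_\omega(\langle\bar z\rangle);\ (\xi(\omega),\bar z)\in G\}.
\]
For $\omega\notin\Omega_1$, let all six be false at all times.
Let $X_t(\omega)\in\{0,1\}^6$ list their truth values.

We check that $X$ is measurable.
The first four propositions hold on countable unions of graphs of random variables.
For a Borel set $H\subset\Can^2$, the set
\[
\{(\kappa,w,\kappa(c));\ \kappa\in\mathcal K,\ (w,c)\in H\}
\]
is Borel by Fact~\ref{fact:dst}(vi).
The sets on which $\mathsf k$ and $\mathsf g$ hold are preimages of sets of this form under the map $(\omega,t)\mapsto(\kappa_\omega,\xi(\omega),t)$ on $\Omega_1\times T$.

Let $\omega\in\Omega_1$ and $x=\kappa_\omega(\langle z_1,\dots,z_j\rangle)$.
By Lemma~\ref{lem:chi}, the points $y$ with $\chi(x,y)$ are exactly the points $\kappa_\omega(\langle z_1,\dots,z_j,z\rangle)$, $z\in\Can$.
Write $(Qy:\theta)$ for a quantifier restricted to the $y$ that satisfy $\theta$.
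Then the sentence
\[
\exists x\,\mathsf k(x)\ \wedge\ (Q_1x_1:\mathsf k(x_1))\,(Q_2x_2:\chi(x_1,x_2))\cdots(Q_lx_l:\chi(x_{l-1},x_l))\ \mathsf g(x_l)
\]
holds exactly on $\Omega_1\cap\xi^{-1}(A)$.

(ii) Take a Borel set $G_0\subset\Can^2$ whose first projection $A_0$ is not Borel.
Use the process above with $l=2$, $G=\Can\times G_0$ and a constant $\xi$.
Put $\phi(x):=\exists y\,(\chi(x,y)\wedge\mathsf g(y))$.
For $\omega\in\Omega_1$ we get $\bracket{\phi}_\omega=\kappa_\omega(A_0)$.
This set is not Borel, since its preimage under $\kappa_\omega$ is $A_0$.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $R^1,\dots,R^m$ be random relations on a complete probability space $(\Omega,\F,\Prob)$.
The following are equivalent.
\begin{enumerate}[(a)]
\item Each $R^i$ is almost surely countably singular.
\item For every measurable process and every formula $\phi(x_1,\dots,x_n)$ of $\FO(R^1,\dots,R^m)$, there is $\Omega_0\in\F$ of probability one such that $\bracket{\phi}\cap(\Omega_0\times T^n)\in\F\otimes\B(T^n)$.
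\item For every measurable process and every formula $\phi(x)$ of $\FO(R^1,\dots,R^m)$, the time set $\bracket{\phi}_\omega$ is almost surely Borel.
\end{enumerate}
When these hold, every event $\bracket{\phi}(\bar t)$ belongs to $\F$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:meas}(ii) shows that (a) implies (b) and the last assertion.
Sections of product-measurable sets are measurable, so (b) implies (c).
Theorem~\ref{thm:wild}(ii) shows that (c) implies (a).
\end{proof}

Theorem~\ref{thm:main} is proved in ZFC.
If (a) fails and one asks only for measurable events, the question becomes set-theoretic.

\begin{cor}\label{cor:proj}
Let $R\subset T^2$ be Borel and not countably singular.
The following are equivalent in ZFC.
\begin{enumerate}[(a)]
\item Every event of $\FO(R)$ is measurable, for every measurable process on every complete probability space.
\item Every projective set of reals is Lebesgue measurable.
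\end{enumerate}
\end{cor}

\begin{proof}
Borel isomorphisms preserve projective sets.
Every atomless Borel probability measure on $\Can$ is Borel isomorphic to Lebesgue measure on $[0,1]$ \cite[17.41]{Kec}.
So (b) is equivalent to the universal measurability of all projective subsets of $\Can$.

Assume (a).
Apply Theorem~\ref{thm:wild}(i) to $\Omega=\Can$ with any completed Borel probability measure and $\xi=\mathrm{id}$.
This gives (b).

Assume (b).
As in the proof of Lemma~\ref{lem:select}, there is one measurable map $h:\Omega\to\Can$ such that the finitely many atomic propositions of a given formula are Borel conditions on $(h(\omega),t)$.
Each event of the formula is then the preimage under $h$ of a projective set.
It is measurable by universal measurability and completeness.
\end{proof}

Statement (b) is false in G\"odel's constructible universe \cite[Chapter~25]{Jec}.
It is consistent with ZFC if an inaccessible cardinal is \cite{Sol}.

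\section{Examples of Time Constraints}\label{sec:examples}

\subsection{The case of clocks and running minima}

For sets of times, $U<V$ means that every point of $U$ is less than every point of $V$.
A \emph{$k$-grid} in $R\subset T^2$ consists of intervals $U_1<\dots<U_k$ and $V_1<\dots<V_k$ of $T$ such that $R$ has at least $k$ distinct rows and at least $k$ distinct columns on each $U_i\times V_j$.
If the finite submatrices of $R$ have bounded grid rank in the sense of \cite{BGO}, then $R$ has no $k$-grid for some $k$.

\begin{lem}\label{lem:grid}
If $R$ has no $k$-grid, then every row and column of $S(R)$ has at most $2k-2$ points.
\end{lem}

\begin{proof}
By symmetry it suffices to treat rows.
If the row of $a$ has $2k-1$ points, then by \eqref{eq:sides} some $k$ of them lie in the same set $S_a^\pm$, say $S_a^-$.
Choose disjoint interval neighborhoods of these points, and let $V_1<\dots<V_k$ be their traces on $T$.
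For any $c<a$, a finite subset of $(c,a)$ already exhibits $k$ distinct rows and $k$ distinct columns on every $V_j$.
Its convex hull is a compact interval in $(c,a)$.
Repeating this $k$ times, each time with $c$ beyond the previous interval, gives a $k$-grid.
\end{proof}

\begin{cor}\label{cor:clocks}
Let $X$ be a measurable process on a complete probability space.
Let $\phi(x_1,\dots,x_n)$ be a first-order formula whose relations between $s$ and $t$ are of the following kinds:
\begin{enumerate}[(i)]
\item $t-s\in I$, for an interval $I\subset\R$;
\item $A_s\leq B_t$, for real measurable processes $A,B$ all of whose paths are nondecreasing;
\item $s\leq t$ and $Y_s\leq Y_u$ for all $u\in[s,t]$, for a real measurable process $Y$.
\end{enumerate}
Then $\bracket{\phi}\in\F\otimes\B(T^n)$.
\end{cor}

\begin{proof}
Relation (i) is a Boolean combination of relations $s+c\leq t$ and their transposes, so it reduces to (ii).
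By Lemma~\ref{lem:grid} and Theorem~\ref{thm:meas}(i), it suffices to show that (ii) and (iii) are random relations without large grids.

Relation (ii) is clearly measurable.
If it fails somewhere on $U_1\times V_2$, then it fails everywhere on $U_2\times V_1$.
So it has no $2$-grid.

For $s\leq t$, relation (iii) fails exactly when
\[
Y_s>r\ \wedge\ \exists u\,(s\leq u\leq t\wedge Y_u<r)
\]
holds for some $r\in\Q$.
It is therefore measurable, by Theorem~\ref{thm:meas}(i) with $m=0$.
Fix $\omega$ and let $J_s$ be the row of $s$.
This is an interval with least point $s$, and $t\in J_s$ implies $J_t\subset J_s$.

Suppose that there is a $4$-grid.
Either $V_2<U_3$ or $U_2<V_3$.
In the first case the relation is empty on $U_3\times V_2$, which is impossible.
In the second case, take $s\in U_1$ whose row is not constant on $V_3$.
Then $J_s$ contains $U_2$ and misses $V_4$.
So the relation is empty on $U_2\times V_4$, which is again impossible.
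\end{proof}

By Remark~\ref{rem:mtl}, kind (i) contains the measurability theorem of \cite{IYK}.
Kind (ii) includes the bounds $\int_s^tr(X_u)\,du\geq c$ for a bounded nonnegative Borel function $r$, and in particular bounds on occupation times.
It also includes deadlines measured by quadratic variation or local time, taken in versions with nondecreasing paths.

\subsection{The case of constraints on the elapsed time}

For a Borel set $M\subset\R$, put $R_M=\{(s,t)\in T^2;t-s\in M\}$.

\begin{prop}\label{prop:diff}
The relation $R_M$ is countably singular if and only if the boundary $\partial M$ is countable and bounded.
\end{prop}

\begin{proof}
Let $U,V\subset(0,\infty)$ be open intervals.
We claim that $R_M$ has finite rank on $U\times V$ exactly when $\partial M$ misses the open interval $V-U$.
If it misses this interval, then $R_M$ is constant on $U\times V$.

Conversely, suppose that there are at most $N$ distinct rows.
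Fix $s\in U$ and $t\in V$.
Let $\delta\in\R$ be so small that $[s-|\delta|,s+|\delta|]\subset U$ and $[t-2|\delta|,t+2|\delta|]\subset V$.
Put $\varepsilon=\delta/N!$.
Two of the points $s,s+\varepsilon,\dots,s+N\varepsilon$ have the same row on $V$.
So there is $j\in\{1,\dots,N\}$ such that
\[
w\in M\iff w+j\varepsilon\in M\qquad\text{whenever }|w-(t-s)|\leq|\delta| .
\]
Applying this $N!/j$ times gives $t-s\in M\iff t-s+\delta\in M$.
Hence $t-s\notin\partial M$, which proves the claim.

The row and the column of time $0$ do not affect finiteness of the rank.
It follows that $S(R_M)$ is the closure in $\Tb^2$ of $\{(s,t)\in(0,\infty)^2;t-s\in\partial M\}$.

If $\partial M$ is countable and bounded, this closure is contained in $R_{\partial M}\cup\{(\infty,\infty)\}$, whose rows and columns are countable.
If $\partial M$ is uncountable, the row of a sufficiently large $s$ is uncountable.
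If $\partial M$ is unbounded above or below, then the column or the row of $\infty$, respectively, contains $(0,\infty)$.
\end{proof}

Thus Theorem~\ref{thm:wild} applies when $M$ is $\mathbb Z$, $\Q$ or a Cantor set.
Theorem~\ref{thm:meas}(i) applies to $M=\{1/n;n\geq1\}$.
This last relation is not finitely singular, so by Lemma~\ref{lem:grid} it has unbounded grid rank.

\subsection{The case of comparisons of Brownian values}

\begin{prop}
Let $W$ be a standard one-dimensional Brownian motion starting at $0$.
Almost surely, $\{(s,t);W_s\leq W_t\}$ is not countably singular.
\end{prop}

\begin{proof}
Almost surely the path is continuous, takes both signs in every neighborhood of $0$, is constant on no interval, and has uncountably many zeros \cite[Chapter~2]{KS}.
Let $b$ be a zero, and let $U$ and $V$ be bounded interval neighborhoods of $0$ and $b$.
Then $W(U)\cap W(V)$ contains an interval of positive length.
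Points of $U$ with different values in that interval have different rows on $V$.
So $(0,b)$ is singular for every zero $b$.
\end{proof}

Unrestricted comparison of Brownian values therefore leads to non-Borel time sets, whereas the comparison in Corollary~\ref{cor:clocks}(iii) never does.
The counterexample uses the auxiliary process of Theorem~\ref{thm:wild}.
We do not claim that one exists when all atomic propositions are conditions on $W_t$ alone.

\section{Conclusion}

On a complete probability space, the measurability theorem for MTL extends, up to a null set, to first-order logic over a finite list of random binary relations exactly when they are almost surely countably singular.
The criterion is checked for one relation and one sample at a time.
Constraints that pass it can therefore be combined and nested freely.

We have not classified relations between three or more times.
Nor have we decided whether the null set in Theorem~\ref{thm:meas}(ii) can be removed when the relations are countably singular for every sample.

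\begin{thebibliography}{99}

\bibitem{AH} R. Alur and T. A. Henzinger. A really temporal logic. \emph{J. ACM} 41(1), 1994.

\bibitem{BS} J. T. Baldwin and S. Shelah. Second-order quantifiers and the complexity of theories. \emph{Notre Dame J. Formal Logic} 26(3), 1985.

\bibitem{BBB} N. Bertrand, P. Bouyer, T. Brihaye, Q. Menet, C. Baier, et al. Stochastic timed automata. \emph{Log. Methods Comput. Sci.} 10(4), 2014. arXiv:1410.2128.

\bibitem{BGO} \'E. Bonnet, U. Giocanti, P. Ossona de Mendez, P. Simon, S. Thomass\'e and S. Toru\'nczyk. Twin-width IV: ordered graphs and matrices. \emph{J. ACM} 71(3), 2024. arXiv:2102.03117.

\bibitem{BDSV} L. Brim, P. Dluho\v{s}, D. \v{S}afr\'anek and T. Vejpustek. STL*: extending signal temporal logic with signal-value freezing operator. \emph{Inform. and Comput.} 236, 2014.

\bibitem{Gai} H. Gaifman. On local and non-local properties. In \emph{Proceedings of the Herbrand Symposium}, North-Holland, 1982.

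\bibitem{HT} P. Hieronymi and M. Tychonievich. Interpreting the projective hierarchy in expansions of the real line. \emph{Proc. Amer. Math. Soc.} 142, 2014. arXiv:1203.6299.

\bibitem{HW} P. Hieronymi and E. Walsberg. Interpreting the monadic second order theory of one successor in expansions of the real line. \emph{Israel J. Math.} 224, 2018. arXiv:1601.04555.

\bibitem{Hun} P. Hunter. When is metric temporal logic expressively complete? In \emph{CSL}, 2013. arXiv:1209.0516.

\bibitem{HOW} P. Hunter, J. Ouaknine and J. Worrell. Expressive completeness for metric temporal logic. In \emph{LICS}, 2013.

\bibitem{IYK} M. Ikeda, Y. Yamagata and T. Kihara. On the metric temporal logic for continuous stochastic processes. \emph{Log. Methods Comput. Sci.} 20(2):14:1--14:35, 2024. arXiv:2308.00984.

\bibitem{Jec} T. Jech. \emph{Set Theory}, third edition. Springer, 2003.

\bibitem{KS} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}, second edition. Springer, 1991.

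\bibitem{Kec} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{LJMP} L. Lindemann, L. Jiang, N. Matni and G. J. Pappas. Risk of stochastic systems for temporal logic specifications. arXiv:2205.14523, 2022.

\bibitem{Ren} V. Renganathan. Temporal-logical stochastic processes. arXiv:2610.29209, 2026.

\bibitem{Sim} P. Simon. On dp-minimal ordered structures. \emph{J. Symbolic Logic} 76(2), 2011.

\bibitem{Sol} R. M. Solovay. A model of set-theory in which every set of reals is Lebesgue measurable. \emph{Ann. of Math.} 92, 1970.

\end{thebibliography}

\end{document}
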